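# On-line load balancing in the long run: Two choices and beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line load balancing of temporary weighted tasks on $n$ processors, with restricted assignment and no reassignment. Crescenzi et al. (2007) proposed to bound the competitive ratio through combinatorial properties of the topology, that is, of the family of allowed task types. We determine this ratio, up to a factor $n^{o(1)}$, for every topology in which a task has at most two choices. It is governed by one kind of unbalanced bipartite subgraph and, in particular, it equals $\sqrt d\,n^{o(1)}$ on every $d$-regular graph. The bound holds for instances of arbitrary length, and it is attained in polynomial time on instances of length up to $2^{n^{\log n}}$. Thus, with two choices, instances of quadratic length are essentially the hardest ones. We prove that this is false in general: there are topologies, with exponentially many types, whose ratio is $\Theta(\sqrt n)$, but only $O(n^{1/3}\log^3T)$ on instances of length $T$. Finally, we show that, for unweighted tasks, any deterministic algorithm which is not told the topology has ratio $\Omega(n^{1/3})$ on some topology that admits a constant ratio.

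*Keywords:* Competitive analysis; Graph balancing; Load balancing; On-line algorithm; Temporary tasks

## 1. Introduction

A system that serves calls or sessions has to place each of them at once, and it may have to do so for an unlimited time. The standard model for this situation is on-line load balancing of *temporary tasks* with *restricted assignment*:

- A task arrives with a weight and a *type*, which is the set of processors able to serve it.
- It is placed immediately on one of these processors and is never moved.
- It leaves at a time that the algorithm does not know in advance.

The cost is the largest total weight ever carried by a processor.

If all types are allowed, the optimal competitive ratio is $\Theta(\sqrt n)$. The upper bound is given by the Robin-Hood algorithm [5]. The lower bound is due to Azar, Broder and Karlin [3], and Ma and Plotkin [14] showed that instances of polynomial length suffice for it.

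A real system, however, allows only some types. We call their family the *topology*. Its effect is illustrated by the following examples.

**Linear hierarchies.** If the types are the prefixes of an order, the ratio is constant [8].

**Tree hierarchies.** If the types are the paths to the root of a tree, the ratio can again be $\Theta(\sqrt n)$ [8].

**Two choices.** If the types have at most two elements, the topology is essentially a graph $H$ on the processors, as in graph balancing [12]. For instance, a user may be within reach of two neighboring base stations.

Crescenzi, Gambosi, Nicosia, Penna and Unger [10], building on [11], gave a method that applies to any topology. Their *sub-greedy* and *sub-greedy\** algorithms restrict the choices of each type once and for all, and then act greedily. They asked when this technique is optimal. They also proposed to compare, for local algorithms, the cases of a known and of an unknown topology. On a $d$-regular graph their method guarantees $\Theta(d)$, and we know of no earlier upper bound better than $O(\min\{d,\sqrt n\})$ that holds for all such graphs.

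Our main result identifies the ratio of every two-choice topology. A *$k$-broom* is a nonempty set $R$ of processors together with at least $k|R|$ other processors, each having at least $k$ neighbors in $R$. Let $\beta(H)$ be the largest $k$ for which $H$ contains a $k$-broom. We prove the following.

- The optimal ratio on $H$ lies between $\beta(H)$ and $\beta(H)\,2^{O(\sqrt{\log n\log\log n})}$, with no restriction on the length of the instance or on the duration of the tasks (Theorem 12). This also tells us on which graphs the guarantee of [10] is optimal up to $n^{o(1)}$ (Corollary 14).
- A broom is exploited by an instance of length $O(n^2)$. For general topologies, no obstruction exploited by short instances can determine the ratio. We construct topologies on which the ratio $\Omega(\sqrt n)$ can be forced, but only by instances of length $2^{n^{\Omega(1)}}$ (Theorem 16).
- For deterministic algorithms and unweighted tasks, knowing the topology can reduce the ratio from $\Omega(n^{1/3})$ to $O(1)$ (Theorem 19).

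The last two results use topologies with exponentially many large types. Table 1 summarizes the bounds for known topologies.

**Table 1**

| Topology | Lower bound | Upper bound | Earlier upper bound [5,10] |
|---|---|---|---|
| Any graph $H$ | $\beta(H)$ | $\beta(H)\,n^{o(1)}$ | $O(\min\{\text{arboricity},\sqrt n\})$ |
| Any $d$-regular graph | $\Omega(\sqrt d)$ | $\sqrt d\,n^{o(1)}$ | $O(\min\{d,\sqrt n\})$ |
| Section 4.1 | $\Omega(\sqrt n)$, unbounded length | $O(n^{1/3}\log^3T)$, length $T$ | $O(\sqrt n)$ |

Like the algorithms of [10], ours works with subgraphs, but it selects them during the execution. It is not local in the sense of that paper. It runs in polynomial time on instances of length up to $2^{n^{\log n}}$. For unbounded length it uses the solution of a finite game, and we make no claim of efficiency.

The closest result in spirit is that of Bansal, Prabhu, Singla and Sundaram [7]. They treat arbitrary known graphs when tasks are permanent and drawn independently at random, and they too rely on unbalanced bipartite subgraphs and on a decomposition by degrees. Our difficulty is a different one, since an adversary who controls departures can keep the mistakes of the algorithm and erase everything else, as often as it likes. The effect of known or predicted durations is studied in [2,4], for the worst topology.

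*Paper road map.* Section 1.1 fixes the notation. Section 2 develops the algorithm for graphs of bounded degree, and Section 3 derives the characterization for all graphs. The two separations for general topologies are in Section 4. Section 5 lists the questions that remain.

### 1.1. Preliminaries and notation

A topology $G$ consists of a set $P$ of $n$ processors and a family of nonempty subsets of $P$, the types. An *instance* $\sigma$ is a sequence of commands, each of which creates a task with a positive integer weight or deletes an alive task. Its *length* is the number of commands. It is *unweighted* if all weights are 1. We write $\mathsf{opt}(\sigma)$ for the least cost of an off-line assignment, which may not move tasks either.

An algorithm has *ratio* $r$ if its cost is at most $r\cdot\mathsf{opt}(\sigma)$ for all $\sigma$. We denote by $c(G)$ the infimum of the ratios of deterministic on-line algorithms that know $G$, and by $c_T(G)$ the same quantity for instances of length at most $T$. Logarithms are binary, $T\ge4$, and $n$ is sufficiently large.

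**Definition 1** *(Bounded instance).* An instance is *$\Lambda$-bounded* if every weight is at most $\Lambda$ and, at all times and for all $S\subseteq P$, the alive tasks whose type is contained in $S$ have total weight at most $\Lambda|S|$.

Every $\sigma$ is $\mathsf{opt}(\sigma)$-bounded, and omitting tasks from a $\Lambda$-bounded instance leaves it $\Lambda$-bounded. The usual doubling argument lets us assume that $\Lambda$ is known.

**Lemma 2.** *Suppose that, for every positive integer $\Lambda$, some on-line algorithm has cost at most $F\Lambda$ on $\Lambda$-bounded instances. Then some on-line algorithm has ratio $4F$. The same holds if we consider only unweighted instances, or only instances of length at most $T$, or both.*

**Proof.** Give each new task to the algorithm for the least power of two $\Lambda$ such that the instance seen so far is $\Lambda$-bounded. That algorithm receives a $\Lambda$-bounded instance. The values used are smaller than $2\,\mathsf{opt}(\sigma)$, so their sum is at most $4\,\mathsf{opt}(\sigma)$. □

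## 2. Changing subgraphs and graphs of bounded degree

In this section the types are the edges of a graph of maximum degree $\Delta$. Our starting point is the Robin-Hood rule [5]. Call a processor *active* if its load exceeds a threshold. A task goes to an inactive endpoint if there is one, and otherwise to the endpoint that became active last. This rule fails when a vertex becomes active after many of its neighbors. We add two ideas.

1. Few vertices are in this situation at any one time. Their edges form a much smaller subgraph, which can be treated recursively.
2. This subgraph keeps changing, and every change may leave load on a vertex that stays active. We therefore make the two endpoints of an edge agree on a subgraph from the past, in such a way that each vertex uses only a few subgraphs while it is active.

### 2.1. A covering game...

We first isolate the second idea from the loads.

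**Definition 3** *(Covering game).* The game is played on a graph $(V,E)$ with $|V|\le n$, and has parameters $r,k,g,M$, where $k$ is a positive integer. Initially no vertex is active. At each step the adversary activates or deactivates one vertex, keeping at most $r$ vertices active. When $v$ is activated, the player must, for each edge $uv$ with $u$ active, either

- *reserve* $uv$ for $v$, or
- give $uv$ a *label*, that is, a set $L\subseteq E$ with $uv\in L$ and $|L|\le M$.

The decision remains in force while both endpoints stay active. The player loses if, within a single period of activity of some vertex, more than $gk$ edges are reserved for it or more than $g$ distinct labels are given to its edges.

Our labels will be indexed by times. Each endpoint of an edge will have an interval of suitable times, and the two intervals will cross. The next lemma selects a time that is one of few candidates for each of them. It applies the classical two-hop shortcutting of a path (see [1]) to the logarithms of the lengths of the intervals.

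**Lemma 4.** *Let $\gamma=2\log\log T+3$. To all integers $0\le t_1\le t_2\le t_3\le t_4<T$ one can assign an easily computable integer $\mu(t_1,t_2,t_3,t_4)\in[t_1,t_4]$ so that $\mu$ takes at most $2\gamma$ values when $(t_1,t_3)$ is fixed, and at most $6\gamma$ values when $(t_2,t_4)$ is fixed.*

**Proof.** Let
$$j=\lfloor\log(t_3-t_1+1)\rfloor,\qquad j'=\lfloor\log(t_4-t_2+1)\rfloor .$$
Among the integers between $j$ and $j'$, inclusive, let $h$ be the one divisible by the highest power of two. We take $h=0$ if $0$ is one of them.

Suppose $h>0$, and let $2^e$ be this power. Then $h$ is the only multiple of $2^e$ between $j$ and $j'$, because one of any two consecutive multiples is divisible by $2^{e+1}$. Thus $h$ is obtained by rounding $j$ up or down to a multiple of $2^e$, where $e\le\log\log T$. Hence $j$ leaves at most $\gamma$ possibilities for $h$, and so does $j'$.

Both $[t_1,t_3]$ and $[t_2,t_4]$ contain $t_3$, and the longer one has at least $2^h$ elements. So $[t_1,t_4]$ contains a multiple of $2^h$ at distance less than $2^h$ from $t_3$. Let $\mu$ be the least such multiple. Given $h$ and $t_3$, there are at most two possibilities for $\mu$.

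The shorter interval contains $[t_2,t_3]$ and has fewer than $2^{h+1}$ elements. Therefore $|\mu-t_2|<3\cdot2^h$. Given $h$ and $t_2$, there are at most six possibilities for $\mu$. □

### 2.2. ...and how to win it

Throughout this subsection, every vertex has an integer $d(u)$ with $\max\{1,\deg u\}\le d(u)\le2n$, every edge $uv$ satisfies $d(u)d(v)\le\Pi$, and
$$M=3r\Pi/k .$$

**Lemma 5.** *For some $g=O(\log n\log\log T)$, the player has a polynomial-time strategy that does not lose in the first $T$ steps.*

**Proof.** Let $\lambda=\lfloor\log 2n\rfloor+1$. Time $t$ refers to the situation after step $t$, and $s(u)$ is the step at which the current period of activity of $u$ began. For this period, $u$ keeps fixed sets
$$N_0(u)\supseteq N_1(u)\supseteq\dots\supseteq N_\lambda(u)=\emptyset,\qquad |N_i(u)|\le d(u)/2^i,$$
where $N_0(u)$ is its neighborhood. We specify the other sets below. For $0\le i<\lambda$ and at a given time, we say that

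- $v$ is *$i$-hot* if $v\in N_i(u)$ for at least $k$ active vertices $u$;
- $u$ is *$i$-heavy* if it has more than $d(u)/2^{i+1}$ neighbors that are $i$-hot.

These notions apply to active and inactive vertices alike. If $v$ is $i$-hot at time $t$, let $\tau_i(v,t)$ be the least $\tau$ such that $v$ is $i$-hot throughout $[\tau,t]$.

*The labels.* Let $E_{i,t}$ be the set of edges incident to a vertex that is $i$-hot or $i$-heavy at time $t$. We have
$$\sum_{v\ i\text{-hot}}d(v)\le\frac1k\sum_{u\text{ active}}\ \sum_{v\in N_i(u)}\frac{\Pi}{d(u)}\le\frac{r\Pi}{k2^i}.$$
Counting the edges between heavy and hot vertices gives
$$\sum_{u\ i\text{-heavy}}d(u)\le2^{i+1}\sum_{v\ i\text{-hot}}d(v)\le\frac{2r\Pi}{k}.$$
Hence $|E_{i,t}|\le M$. All labels will be of this form.

*The sets $N_i(u)$.* When $u$ is activated, do the following for $i=0,\dots,\lambda-1$. List the vertices $v\in N_i(u)$ that are $i$-hot at time $s(u)-1$, in nondecreasing order of $\tau_i(v,s(u)-1)$. Let $N_{i+1}(u)$ consist of the first $\lfloor d(u)/2^{i+1}\rfloor$ of them, or of all of them if the list is shorter.

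If some listed vertex is left out, let $\eta_i(u)$ be the $\tau_i$-value of the first one left out. This vertex and all its predecessors are $i$-hot throughout $[\eta_i(u),s(u)-1]$. Consequently,
$$u\text{ is $i$-heavy throughout }[\eta_i(u),s(u)-1].\tag{1}$$

*The decisions.* When $v$ is activated, consider for each $i$ the active vertices $u$ with $v\in N_i(u)$. Reserve for $v$ the edges to the $k$ of them with the smallest $s(u)$, or to all of them if there are fewer. At most $\lambda k$ edges are reserved.

Let $uv$ be any other edge with $u$ active, and let $i$ be such that $v\in N_i(u)\setminus N_{i+1}(u)$. Since $uv$ was not reserved, there are $k$ active vertices $u'$ with $v\in N_i(u')$ and $s(u')<s(u)$. They make $v$ $i$-hot throughout $[s(u)-1,s(v)-1]$. So $\tau:=\tau_i(v,s(v)-1)$ equals $\tau_i(v,s(u)-1)$, and
$$v\text{ is $i$-hot throughout }[\tau,s(v)-1].\tag{2}$$
In particular, $v$ was on the $i$th list of $u$ and was left out. Therefore $\eta_i(u)$ is defined and
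$$\eta_i(u)\le\tau\le s(u)-1\le s(v)-1 .$$
Apply Lemma 4 to these four times, and give $uv$ the label $E_{i,\mu}$. The time $\mu$ lies in the past, and it belongs to one of the intervals in (1) and (2). Hence $uv\in E_{i,\mu}$, as required.

*Counting the labels.* Fix a vertex, one of its periods of activity, and $i$. For the edges in which it plays the role of $u$, the first and third arguments of $\mu$ are fixed. For those in which it plays the role of $v$, the second and fourth are fixed. Over all $i$, its edges thus receive at most $g=8\gamma\lambda$ labels. □

The dependence on $T$ is weak enough to be removed.

**Theorem 6.** *For some $g=O(\log^2n)$, the player has a strategy that never loses.*

**Proof.** Take the value of $g$ given by Lemma 5 for $T=2^{n^5}$. A position consists of the active vertices and, for each of them, the labels given to its edges in its current period. Reservations need not be recorded, since those of a vertex are all made in one step. The number of positions is $2^{O(n^3\log^2n)}<T$.

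Let $Z_j$ be the set of positions from which the adversary can force a win within $j$ steps. These sets increase with $j$, and they stay constant once two consecutive ones are equal. Thus $Z_{T+1}=Z_T$. From a position outside $Z_T$, every move of the adversary therefore has a non-losing answer that stays outside $Z_T$. By Lemma 5, the initial position is outside $Z_T$. □

### 2.3. The recursive algorithm

**Theorem 7.** *Let the types be the edges of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$. For every $\Lambda$ there is an on-line algorithm whose cost on $\Lambda$-bounded instances is at most*
$$\Lambda\sqrt\Delta\;2^{O(\sqrt{\log n\log\log n})}.$$
*For instances of length at most $2^{n^{\log n}}$, this is achieved in time polynomial in $n$ and in the size of the instance.*

**Proof.** Let $g\ge\log n+2$ be as in Theorem 6, and put
$$Q=2^{\sqrt{\log n\log g}},\qquad k=\lceil\sqrt{24Q\Delta}\,\rceil,\qquad F_j=k(5g^2)^j .$$
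We show by induction on $j$ that every edge set $S$ with $|S|<Q^j$ has an algorithm of cost at most $F_j\Lambda$. For $j=0$ the set is empty. Now let $m=|S|<Q^{j+1}$.

For each vertex $u$ covered by $S$, let $d(u)$ be its degree in $S$, rounded up to a power of two. Split $S$ into *pieces* according to the unordered pair $\{d(u),d(v)\}$ of an edge $uv$. A vertex belongs to at most $g$ pieces. The pieces are served independently, so fix one, with values $d\le d'$, and count only its tasks.

Call a vertex active if its load is at least $k\Lambda$. Every vertex of the piece has degree more than $d/2$ in $S$, so the piece has at most $4m/d$ vertices. Since the instance is $\Lambda$-bounded, at most $r=4m/(dk)$ of them are active. A command changes the status of at most one vertex. We can therefore play the covering game on the piece with $\Pi=dd'$. Its labels have size at most
$$\frac{3r\Pi}{k}=\frac{12md'}{k^2}\le\frac{24m\Delta}{k^2}\le\frac mQ<Q^j .$$
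For each label $L$ we keep one copy of the algorithm that the induction provides for $L$. The copy is never restarted. A new task on $uv$ is placed as follows.

1. If an endpoint is inactive, the task goes to such an endpoint.
2. Otherwise, if $uv$ is reserved for an endpoint, the task goes to that endpoint.
3. Otherwise the task is placed by the copy associated with the label of $uv$. That copy is also told when the task leaves.

Each copy receives a $\Lambda$-bounded instance.

An inactive vertex has load less than $k\Lambda$. Consider an active vertex $v$. At the start of its current period its load was less than $(k+1)\Lambda$, and it has since received tasks only by rules 2 and 3. The edges reserved for $v$ span at most $gk+1$ vertices, so their alive tasks weigh at most $(gk+1)\Lambda$. Rule 3 has involved at most $g$ copies, each of which puts load at most $F_j\Lambda$ on $v$. Summing over the pieces, the load of $v$ is at most
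$$g\bigl((k+1)+(gk+1)+gF_j\bigr)\Lambda\le g^2(4k+F_j)\Lambda\le F_{j+1}\Lambda .$$
This completes the induction. Taking $j=\lfloor2\log n/\log Q\rfloor+1$ gives $F_j=\sqrt\Delta\,2^{O(\sqrt{\log n\log g})}$, which is the stated bound.

For length at most $2^{n^{\log n}}$, use Lemma 5 instead of Theorem 6. Then $g=O(\log^3n)$ and the bound has the same form. Copies are created when first needed, and each command is passed along a single chain of copies, so the running time is polynomial. □

## 3. Application to two-choice topologies

Let $G$ be a topology whose types have size at most two. Let $H$ be the graph formed by the types of size two, which we assume to have at least one edge. We write $\deg_A(v)$ for the number of neighbors of $v$ in $A$.

**Definition 8** *(Broom).* A *$k$-broom* consists of a nonempty set $R\subseteq P$ and of at least $k|R|$ vertices $v\notin R$, the *leaves*, with $\deg_R(v)\ge k$. We denote by $\beta=\beta(H)$ the largest integer $k$ for which a $k$-broom exists, and we put $\kappa=\beta+1\ge2$.

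The lower bound adapts the adversaries of [8,14].

**Lemma 9.** $c_{2n^2}(G)\ge\beta$.

**Proof.** Take a $\beta$-broom and process its leaves in turn. For a leaf $v$, create one unit task on each of $\beta$ edges from $v$ to $R$. If the algorithm puts them all on $v$, stop. Otherwise keep one that it has put in $R$, and delete the others. If we never stop, $R$ finally carries at least $\beta|R|$ tasks. In both cases some load reaches $\beta$.

Off-line, each kept task goes to its leaf, and the other tasks go to their endpoints in $R$. This has cost 1. □

We next show that a graph without large brooms has bounded degree, apart from edges that can be assigned in advance.

**Lemma 10.** *For every $A\subseteq P$ and every integer $D\ge16\kappa$, at most $8\kappa^2|A|/D$ vertices $v$ satisfy $\deg_A(v)\ge D$.*

**Proof.** Form $R$ by selecting each vertex of $A$ independently with probability $p=4\kappa/D\le1/4$. Let $\deg_A(v)\ge D$, and fix $D$ neighbors of $v$ in $A$. The number of these that are selected has mean $4\kappa$ and variance at most $4\kappa$. By Chebyshev's inequality it is less than $\kappa$ with probability at most $4/(9\kappa)<1/4$.

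So, with probability at least $1/2$, we have $v\notin R$ and $\deg_R(v)\ge\kappa$. As there is no $\kappa$-broom, at most $\kappa|R|$ vertices have these two properties. Taking expectations bounds the number of vertices $v$ by $2\kappa p|A|$. □

**Lemma 11.** *One can make each vertex the owner of fewer than $16\kappa$ of its edges so that the edges with no owner form a graph of maximum degree at most $\Delta=32\kappa^2\log n$.*

**Proof.** Call $v$ *dense for $A$* if $\deg_A(v)\ge16\kappa$. Group the dense vertices into at most $\log n$ ranges $D\le\deg_A(v)<2D$. Lemma 10 gives
$$\sum_{v\text{ dense for }A}\deg_A(v)\le16\kappa^2|A|\log n=\Delta|A|/2.\tag{3}$$
Let $A_0=P$, and let $A_{i+1}$ consist of the vertices of $A_i$ with more than $\Delta$ neighbors that are dense for $A_i$. By (3), $|A_{i+1}|\le|A_i|/2$, so the sequence reaches the empty set. Let each vertex own its edges into the first $A_i$ for which it is not dense. If an edge gets two owners, keep one of them.

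Let $u\in A_i\setminus A_{i+1}$, and suppose that $uv$ has no owner. Then $v$ is dense for $A_i$, since the sets are nested. There are at most $\Delta$ such neighbors $v$. □

**Theorem 12.** *For every topology $G$ with at most two choices per task and at least one edge,*
$$\beta(H)\le c_{2n^2}(G)\le c(G)\le\beta(H)\,2^{O(\sqrt{\log n\log\log n})}.$$
*The upper bound is attained in polynomial time on instances of length at most $2^{n^{\log n}}$. Moreover, $\beta(H)$ can be approximated within a factor $O(\sqrt{\log n})$ in polynomial time.*

**Proof.** The lower bound is Lemma 9. For the upper bound, consider a $\Lambda$-bounded instance. Send the tasks on an owned edge to its owner, and the tasks with a single choice to that choice. The types sent to a given vertex span at most $16\kappa$ processors, so they contribute load at most $16\kappa\Lambda$. Serve the remaining edges by Theorem 7, with $\sqrt\Delta=O(\beta\sqrt{\log n})$, and apply Lemma 2. The test for $\Lambda$-boundedness required there is a maximum flow computation.

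It remains to find the decomposition without knowing $\beta$. Run the construction of Lemma 11 with $\kappa'=2,3,\dots$ in place of $\kappa$, until every $A_{i+1}$ is at most half of $A_i$. This happens for some $\kappa'\le\beta+1$, and it yields a decomposition with parameters $\kappa'$ and $\Delta'=32\kappa'^2\log n$.

Finally, take a $\beta$-broom with $\ell\ge\beta|R|$ leaves. Of the at least $\beta\ell$ edges between the leaves and $R$, at most $32\kappa'\ell$ have an owner, and at most $\Delta'\ell/\beta$ have none. Hence $\beta\le32\kappa'+\Delta'/\beta$. Thus $\kappa'-1\le\beta=O(\kappa'\sqrt{\log n})$. □

Suppose that $A$ induces a subgraph of minimum degree $D$. Then either $D<16\kappa$, or Lemma 10 gives $|A|\le8\kappa^2|A|/D$. In both cases
$$D\le8\kappa^2.\tag{4}$$

**Corollary 13.** *If $H$ is $d$-regular, then $\Omega(\sqrt d)\le c(G)\le\sqrt d\,n^{o(1)}$.*

**Proof.** Counting the edges of a broom gives $\beta^2\le d$, and (4) gives $d\le32\beta^2$. □

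We can now evaluate the technique of [10] on graphs. It partitions the types into classes $X_i$ and chooses a nonempty set $U(x)\subseteq x$ for each type $x$. Let $A(x)$ be the union of the types $x'$ in the class of $x$ with $U(x')\cap U(x)\ne\emptyset$. By [10, Theorem 8], sub-greedy\* has ratio
$$\sum_i\Bigl(1+\max_{x\in X_i}\frac{|A(x)|-1}{|U(x)|}\Bigr).$$
Let $\rho(G)$ be the minimum of this guarantee. Let $\psi(H)$ be the least number such that the edges can be assigned to their endpoints with at most $\psi(H)$ edges per vertex. This is the pseudoarboricity of $H$, which is within a factor 2 of its arboricity.

**Corollary 14.** *For two-choice topologies, $\rho(G)=\Theta(\psi(H))=O(c(G)^2)$. Moreover, $\rho(G)\le c(G)\,n^{o(1)}$ if and only if $\psi(H)\le\beta(H)\,n^{o(1)}$.*

**Proof.** One class and an optimal assignment of the edges give $\rho\le\psi+1$. Conversely, given any classes and sets $U(x)$, assign each edge $x$ to an element of $U(x)$. Some vertex receives at least $\psi$ edges. If $m_i$ of them are in $X_i$, the $i$th term of the sum is at least $m_i/2$. Hence $\rho\ge\psi/2$.

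Repeatedly removing a vertex of minimum degree shows, by (4), that $\psi\le8\kappa^2$. Both statements now follow from Theorem 12. □

## 4. The general case

With large types, $n$ processors can simulate exponentially many *virtual* processors, provided that few of these are in use at a time. A virtual processor has a *name* $a$ and is represented by a set $S_a$ of real ones. The next lemma combines a random construction with the dynamic matching argument of Feldman, Friedman and Pippenger [13], which we include for completeness.

**Lemma 15.** *Let $s,q$ be positive integers with $16\mid q$, let $|W|=sq$, and consider at most $2^{s-1}$ names. There are sets $S_a\subseteq W$ of size $s$ with the following property for all positive integers $D,D'$. Suppose that unit tasks arrive and leave, each carrying a name, and that at any time at most $D$ alive tasks share a name and at most $D'$ are alive in total. Then an on-line algorithm can place every task with name $a$ in $S_a$, keeping all loads at most*
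$$z=\Bigl\lceil\frac{4D}{s}+\frac{128D'}{sq}\Bigr\rceil .$$

**Proof.** Split $W$ into $s$ rows of size $q$, and let each $S_a$ contain an independent uniform element of each row. Fix $m\le q/16$ names and expose their $ms$ elements one at a time. Each repeats an earlier one with conditional probability at most $1/16$. So the union has fewer than $ms/2$ elements with probability at most $2^{ms}16^{-ms/2}=2^{-ms}$. Summing over the choices of names and over $m$ gives less than 1. We may therefore fix the sets so that, for every $m$, any $m$ of them cover at least $\min\{ms/2,\,sq/32\}$ processors.

Form a bipartite graph with $D$ copies of each name on the left and $z$ copies of each processor on the right, joining the copies of $a$ to those of $S_a$. A left set $X$ with $|X|\le2D'$ involves at least $|X|/D$ names, so it has at least $2|X|$ neighbors. Each task will occupy one edge of a matching, whose left endpoint is a copy of its name.

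Let $f(X)$ be the number of unmatched neighbors of $X$ minus the number of unmatched elements of $X$. This function is submodular. We maintain $f(X)\ge0$ for all $|X|\le2D'$, which holds initially. Call such a set *tight* if $f(X)=0$. Since $f(X)\ge|X|-D'$, tight sets have size at most $D'$. By submodularity, the union of two tight sets is then tight.

When a task arrives, take an unmatched copy $x$ of its name, and let $Z$ be the union of the tight sets that avoid $x$. Since $f(Z\cup\{x\})\ge0=f(Z)$, the vertex $x$ has an unmatched neighbor that is not adjacent to $Z$. Match $x$ to it. This leaves $f$ unchanged on the sets containing $x$ and on the tight sets avoiding $x$, and lowers it by at most one on the others. Removing a matching edge never lowers $f$. □

### 4.1. Long instances are polynomially harder

**Theorem 16.** *For infinitely many $n$ there is a topology $G$ on $n$ processors, with $2^{O(n^{1/6}\log n)}$ types, such that*
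$$c(G)=\Theta(\sqrt n)\qquad\text{and}\qquad c_T(G)=O(n^{1/3}\log^3T)\quad\text{for all }T.$$

Let $J\ge16$ be a multiple of 4. The processors form the following disjoint sets:

- a set $W$ of size $J^4$;
- a *core* $C$ of size $J^3$;
- *blocks* $Y_1,\dots,Y_B$, where $B=2J^2$, each of size $J^4$.

Thus $n=\Theta(J^6)$. A name is a sequence $(b_1,e_1,\dots,b_J,e_J)$ with $b_i\in\{1,\dots,B\}$ and $e_i\in\{0,1\}$. There are $(4J^2)^J\le2^{J^2-1}$ names, so Lemma 15 with $s=q=J^2$ provides sets $S_a\subseteq W$.

Two names *fork* if their first difference is in a bit $e_i$. Their longest common prefix is then their *fork*, and its last symbol $b_i$ designates the *block of the fork*. The types of $G$ are the sets
$$C\cup S_a\cup S_{a'}\cup\{y\},\tag{5}$$
where $a$ and $a'$ fork and $y$ belongs to the block of their fork.

The bound $c(G)=O(\sqrt n)$ holds for every topology [5]. Theorem 16 therefore follows from the next two lemmas. The first runs a knockout tournament between virtual processors, in the spirit of [3,6].

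**Lemma 17.** $c(G)\ge J^3/4$.

**Proof.** Suppose that an algorithm keeps all loads below $J^3/4$ on every unweighted instance with optimum 1.

A *match* between two forking names $a,a'$ is played as follows. For each $y$ in the block of their fork, create $J^3/4$ unit tasks of type (5). At least one of them is not placed on $y$. Keep one such task and delete the others.

Off-line, we put the kept task on $y$ and the others on distinct processors of $C$. Call a block *busy* while the kept tasks of a match played on it are alive. We never start a match on a busy block, so the optimum remains 1.

A match leaves $J^4$ tasks on $C\cup S_a\cup S_{a'}$. It *fails* if at least half of them are on $C$. Otherwise one of $S_a,S_{a'}$ carries at least $J^4/4$ of them, and we declare the corresponding name the *winner*.

For a prefix $\pi$ consisting of $J-h$ pairs, define the procedure $\mathrm{Play}(\pi)$. If $h=0$, it returns $\pi$. Otherwise it does the following.

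1. Choose a block $Y_b$ that is neither busy nor booked, and book it.
2. Call $\mathrm{Play}(\pi b0)$ and then $\mathrm{Play}(\pi b1)$, obtaining names $a$ and $a'$.
3. Play the match between $a$ and $a'$, whose block is $Y_b$, and cancel the booking.
4. Delete the tasks left by the call that returned the loser, and return the winner.

We call Play on the empty prefix. Whenever a match fails, its kept tasks stay alive forever. We then delete all tasks not belonging to failed matches, cancel all bookings, and start again.

The total load of $C$ is below $J^6/4$, so fewer than $J^2/2$ matches fail. When a block has to be chosen, at most $J$ calls are pending. Each accounts for at most one booked block and $J-1$ busy ones. Hence fewer than $J^2+J^2/2<B$ blocks are unavailable, and step 1 is always possible.

It follows that some run is completed. The name $a$ that it returns has won $J$ matches whose tasks are still alive. So $S_a$ carries at least $J^5/4$ tasks on $J^2$ processors, a contradiction. □

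A short instance visits only a small part of the tree of names. We exploit this by combining the light-edge count of [15] with the logarithmic method of [9].

**Lemma 18.** $c_T(G)=O(J^2\log^3T)$.

**Proof.** Fix one representation (5) for each type. First consider an unweighted $\Lambda$-bounded instance of length at most $T$. Number the names $0,1,2,\dots$ in order of first appearance. All numbers lie in $[0,2^\ell)$, where $\ell=\lceil\log2T\rceil$.

When a task with names $a,a'$ arrives, take the smallest dyadic interval containing both numbers. Let $\mathcal F$ be the set of names numbered in its lower half. All of them have already appeared, and one of $a,a'$ is among them. Let $\phi$ be the fork of $a$ and $a'$. Choose the bit $e$ for which fewer names of $\mathcal F$ extend $\phi e$, with $e=0$ in case of a tie. *Send* the task to the one of $a,a'$ that extends $\phi e$.

Fix a name $a$. Its number lies in $\ell$ dyadic subintervals of $[0,2^\ell)$ of size at least 2, so at most $\ell$ sets $\mathcal F$ are used for its tasks. Fix one of them, and follow the prefixes of $a$, counting the names of $\mathcal F$ that extend each prefix. The count never increases. At a fork where a task is sent to $a$, it is positive and is at least halved by the next symbol. There are thus at most $\log|\mathcal F|+1\le\ell$ such forks.

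Consequently, the types of all tasks ever sent to $a$ lie in the union of $C$, $W$ and at most $\ell^2$ blocks. At most $D=(\ell^2+2)J^4\Lambda$ of these tasks are alive at a time, and at most $D'=n\Lambda$ tasks are alive in total. Lemma 15 places each task in the set of the name to which it was sent, with cost $O(J^2\ell^2\Lambda)$. By Lemma 2 we obtain a ratio $r=O(J^2\log^2T)$ for unweighted tasks.

For weighted tasks, run a separate copy of this algorithm for each weight range $(2^{i-1},2^i]$, treating its tasks as unit tasks. Each copy has cost at most $2r\cdot\mathsf{opt}$. The ranges with $2^i\le\mathsf{opt}/T$ together contribute at most $\mathsf{opt}$, and only $O(\log T)$ other ranges occur. □

### 4.2. Unknown topologies

Finally, suppose that the algorithm knows the processors but learns a type only when a task of that type arrives.

**Theorem 19.** *For infinitely many $n$, and for every deterministic algorithm that is not told the topology, there is a topology on $n$ processors, with at most $2^{n^{1/3}}$ types, such that, for unweighted tasks, this algorithm has ratio $\Omega(n^{1/3})$, while an algorithm that knows the topology has ratio $O(1)$.*

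**Proof.** Let $J$ be a multiple of 4, and use the binary strings of length $J$ as names. Apply Lemma 15 with $s=J+1$ and $q=J^2$, and let $P=W$, so that $n=(J+1)J^2$.

Run a knockout tournament on the binary tree of names, depth first. In the match between the winners $a,a'$ of two sibling subtrees, create $2s$ unit tasks of type $S_a\cup S_{a'}$. Declare as winner a name whose set receives at least $s$ of them, and delete the tasks left in the subtree of the loser. The set of the overall winner carries at least $Js$ tasks, so the algorithm has cost at least $J$.

To bound the optimum, give each task the name of the loser of its match. A name loses at most once, and the tasks of at most $J^2$ matches are alive at a time. Lemma 15, with $D=2s$ and $D'=2sJ^2$, shows that $\mathsf{opt}\le264$.

Let the topology consist of the fewer than $2^J$ types used in this instance. An algorithm that knows it fixes, for each type, the loser of one match of that type, and gives this name to all tasks of the type. Each name corresponds to at most one type, whose size is at most $2s$. On any unweighted $\Lambda$-bounded instance, Lemma 15 therefore applies with $D=2s\Lambda$ and $D'=n\Lambda$, and gives cost at most $136\Lambda$. Lemma 2 completes the proof. □

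## 5. Conclusions and open problems

With two choices per task, brooms determine the competitive ratio up to a subpolynomial factor, however long the system runs. With arbitrary types, short and long instances can have polynomially different ratios, and knowledge of the topology can be worth a polynomial factor.

The factor in Theorem 12 cannot be made constant. On the hypercube, $\beta\le\sqrt{\log n}$, whereas the halving adversary of [6], applied to one direction after another, forces ratio $(\log n)/2$. Can the factor be made polylogarithmic?

We have not characterized the ratio of general topologies. The examples of Section 4 have large types and exponentially many of them. We do not know whether long instances can be polynomially harder when the number of types is polynomial in $n$, or even when each task has three choices. We also do not know whether $c(G)$ is always bounded by a polynomial in $\log n$ and in the ratio for instances of polynomial length.
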